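# A Short Proof of the Stability of Entropic Optimal Transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimating Optimal Transport (OT) distances in a latent space random graph means solving a transport problem whose cost matrix is known only approximately. Keriven's stability theorem controls the resulting error on the entropic OT distance and on the optimal plan. We give a short, elementary proof of this theorem. It rests on one exchange of mass between four entries of the plan, and needs neither a dual problem nor strong convexity. The bound on the distance is recovered with its original constant, which we show to be optimal. The bound on the plan is recovered with one of its two terms removed.

## 1 Introduction

Many networks are modeled by attaching a hidden position to each node and connecting nearby positions with higher probability [8]. Two weighted groups of nodes then define two distributions in the latent space, which can be compared by **entropic Optimal Transport** [4, 11]. Since the positions are hidden, the cost matrix $C$ must be replaced by an estimate $\hat C$ computed from the graph.

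Keriven [9] proved that this procedure is consistent in several random graph models. His main theorem is a deterministic **stability bound**. It controls the error on the OT distance by the operator norm of $e^{-C/\epsilon}-e^{-\hat C/\epsilon}$, and the error on the plan by this norm together with the Frobenius norm of $C-\hat C$. Such norms matter because, in a random graph, individual entries of $\hat C$ need not converge.

The proof in [9] invokes strong duality, bounds suitably normalized dual potentials, and compares two auxiliary box-constrained problems. It then establishes a strong concavity estimate, deduces that the potentials are stable, and converts this into a statement about plans. Here we work with the plans alone. One identity, summed over two indices, shows both that the optimal plan divided by $e^{-C/\epsilon}$ has rank one and that its entries are small. Each half of the theorem then takes one short computation.

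**Outline.** Sec. 2 fixes the setting. Sec. 3 states the theorem and gives its entire proof, which relies on no result from the OT literature. It ends with two complements, proved in the appendix and not needed for the theorem. Sec. 4 records consequences for random graphs.

**Related work.** The only earlier proof of the full theorem that we know of is Keriven's, and our comparisons refer to the arXiv version of [9]. From it we keep the idea of reaching the operator norm through a bilinear form $u^\top(\hat K-K)v$.

The other ingredients also have precedents. The product form of the optimal plan goes back to Sinkhorn [12] and Csiszár [3], and the way we use it to switch between couplings is the one behind Csiszár's Pythagorean identity. The exchange relation (5) is the two-point case of cyclical invariance [1]. The inequality of Lemma 1 is implied by the bound on potentials in [9]. It appears earlier in Landa [10, Lemma 2], who derives it from Sinkhorn's theorem by a similar use of row and column sums.

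For the plans, the closest work is that of Eckstein and Nutz [7]. Identity (8) is the equality form of their Lemma 4.5, and their Proposition 3.12 yields (3) up to a factor $2$. That proposition does not treat the distance or the operator norm. Duan, Lyu and Powell [5, 6] give further stability estimates in which the marginals may also vary. Our contribution is the short, self-contained route to the whole theorem with its stated constants.

**Notations.** For vectors, $\|\cdot\|$ is the Euclidean norm. For matrices, $\|\cdot\|$ is the operator norm, $\langle A,B\rangle=\sum_{ij}A_{ij}B_{ij}$ and $\|A\|_F^2=\langle A,A\rangle$. The largest absolute entry is $\|\cdot\|_\infty$. Exponentials, logarithms, quotients and inequalities of matrices are all taken entrywise. We write $\Delta^n$ for the set of probability vectors in $\mathbb R^n$, and $\alpha\otimes\beta=\alpha\beta^\top$.

## 2 Background

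Fix $\alpha\in\Delta^n$, $\beta\in\Delta^m$ and $\epsilon>0$. A *coupling* is a nonnegative $n\times m$ matrix with row sums $\alpha$ and column sums $\beta$, and $\Pi(\alpha,\beta)$ is the set of couplings. The entropic OT distance for a cost matrix $C$ is

$$
\mathcal W^C_\epsilon(\alpha,\beta)=\min_{Q\in\Pi(\alpha,\beta)}F_C(Q),
\qquad
F_C(Q)=\langle Q,C\rangle+\epsilon\,\mathrm{KL}(Q\,|\,\alpha\otimes\beta),
$$

where $\mathrm{KL}(Q|Q')=\sum_{ij}Q_{ij}\log(Q_{ij}/Q'_{ij})$ and terms with $Q_{ij}=0$ count as zero. The function $F_C$ is continuous and strictly convex on a compact convex set, so it has a unique minimizer $P^C$, the *optimal plan*.

Rows with $\alpha_i=0$ and columns with $\beta_j=0$ vanish in every coupling. Deleting them leaves the left-hand sides of our bounds unchanged and cannot increase the right-hand sides. **We therefore assume that all weights are positive.** With $K=e^{-C/\epsilon}$, the objective becomes

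$$
F_C(Q)=\epsilon\sum_{ij}Q_{ij}\log\frac{Q_{ij}}{K_{ij}\,\alpha_i\beta_j}. \tag{1}
$$

Random graphs appear only in Sec. 4. There, $N$ nodes carry latent variables $z_1,\dots,z_N$, and each pair is joined independently with probability $w_N(z_i,z_j)$. In the terminology of [9], the kernel is *local* if $w_N(z,z')=1_{\|z-z'\|\le h_N}$ with $h_N\to0$. It is *non-local* if $w_N=\rho_Nw$ for a fixed kernel $w$ and a sparsity factor $\rho_N$.

## 3 Stability of Regularized OT

**Theorem 1.** *Suppose that $0\le c_{\min}\le C_{ij},\hat C_{ij}\le c_{\max}$ for all $i,j$, and let $\bar c=c_{\max}-c_{\min}$. Then, for every $\epsilon>0$, $\alpha\in\Delta^n$ and $\beta\in\Delta^m$,*

$$
\big|\mathcal W^C_\epsilon(\alpha,\beta)-\mathcal W^{\hat C}_\epsilon(\alpha,\beta)\big|
\le \epsilon\, e^{(2c_{\max}-c_{\min})/\epsilon}\,\|\alpha\|\|\beta\|\,\big\|e^{-C/\epsilon}-e^{-\hat C/\epsilon}\big\| \tag{2}
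$$

*and*

$$
\mathrm{KL}(P^C|P^{\hat C})+\mathrm{KL}(P^{\hat C}|P^C)
\le \epsilon^{-1}e^{2\bar c/\epsilon}\,\|\alpha\|\|\beta\|\,\|C-\hat C\|_F. \tag{3}
$$

Inequality (2) is exactly the first assertion of the stability theorem in [9, Sec. 3]. Its second assertion is

$$
\begin{aligned}
\mathrm{KL}(P^C|P^{\hat C})\le{}& \epsilon^{-1}e^{2\bar c/\epsilon}\|\alpha\|\|\beta\|\|C-\hat C\|_F\\
&+e^{(4c_{\max}-7c_{\min}/2)/\epsilon}\sqrt{\|\alpha\|\|\beta\|\,\big\|e^{-C/\epsilon}-e^{-\hat C/\epsilon}\big\|}.
\end{aligned} \tag{4}
$$

This follows from (3), because the KL divergence is nonnegative. In particular, the last term of (4) can be dropped.

The proof uses a single lemma.

**Lemma 1.** *Let $C$ have entries in $[c_{\min},c_{\max}]$, and set $P=P^C$, $K=e^{-C/\epsilon}$ and $R=P/K$. Then $R=uv^\top$ for two positive vectors $u,v$, and*

$$
R_{ij}\le e^{(2c_{\max}-c_{\min})/\epsilon}\,\alpha_i\beta_j\qquad\text{for all } i,j.
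$$

*Proof.* The entries of $P$ are positive. Otherwise $z=\sum_{ij:\,P_{ij}=0}\alpha_i\beta_j>0$, and replacing $P$ by $(1-t)P+t\,\alpha\otimes\beta$ would change (1) by $\epsilon z\,t\log t+O(t)$, which is negative for small $t>0$.

Take $i\ne k$ and $j\ne l$. Add $t$ to $P_{ij}$ and $P_{kl}$, and subtract $t$ from $P_{il}$ and $P_{kj}$. For small $t$ of either sign the result is a coupling, so the derivative of (1) at $t=0$ vanishes. This derivative is $\epsilon\log\frac{R_{ij}R_{kl}}{R_{il}R_{kj}}$, hence

$$
R_{ij}R_{kl}=R_{il}R_{kj}. \tag{5}
$$

The relation is trivially true when $i=k$ or $j=l$. Summing it over all $k$ and $l$ gives

$$
R_{ij}=\frac{\big(\sum_lR_{il}\big)\big(\sum_kR_{kj}\big)}{\sum_{kl}R_{kl}}
\le\frac{\big(e^{c_{\max}/\epsilon}\alpha_i\big)\big(e^{c_{\max}/\epsilon}\beta_j\big)}{e^{c_{\min}/\epsilon}}, \tag{6}
$$

where we used $e^{c_{\min}/\epsilon}P\le R\le e^{c_{\max}/\epsilon}P$. The equality in (6) is the product form, and the inequality is the bound. ∎

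*Proof of Theorem 1.* Let $P$, $K$ and $R=uv^\top$ be as in Lemma 1, and let $\mathcal W=\mathcal W^C_\epsilon(\alpha,\beta)$. Hats denote the same objects for $\hat C$. A matrix with entries $a_i+b_j$ has the same scalar product with $P$ as with $\hat P$, since the two plans have the same marginals. By Lemma 1, this applies to $\log\frac{R}{\alpha\otimes\beta}$ and to $\log\frac{R}{\hat R}$.

*Distances.* By (1) and this observation,

$$
\mathcal W=\epsilon\Big\langle P,\log\frac{R}{\alpha\otimes\beta}\Big\rangle=\epsilon\Big\langle \hat P,\log\frac{R}{\alpha\otimes\beta}\Big\rangle,
\qquad
\hat{\mathcal W}=\epsilon\Big\langle \hat P,\log\frac{\hat R}{\alpha\otimes\beta}\Big\rangle .
$$

Subtract, and use $\log x\le x-1$ together with $\hat P/\hat R=\hat K$ and $\langle K,R\rangle=1$:

$$
\frac{\mathcal W-\hat{\mathcal W}}{\epsilon}
=\Big\langle\hat P,\log\frac{R}{\hat R}\Big\rangle
\le\langle\hat K,R\rangle-1
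=u^\top(\hat K-K)\,v. \tag{7}
$$

The right-hand side is at most $\|u\|\|v\|\|K-\hat K\|$, and Lemma 1 gives

$$
\|u\|\|v\|=\|R\|_F\le e^{(2c_{\max}-c_{\min})/\epsilon}\|\alpha\|\|\beta\|.
$$

The same bound holds with $C$ and $\hat C$ exchanged, which proves (2).

*Plans.* We have $\log(P/\hat P)=\log(R/\hat R)+(\hat C-C)/\epsilon$, and the first summand is orthogonal to $P-\hat P$. Therefore

$$
\mathrm{KL}(P|\hat P)+\mathrm{KL}(\hat P|P)
=\Big\langle P-\hat P,\log\frac{P}{\hat P}\Big\rangle
=\frac1\epsilon\,\langle P-\hat P,\hat C-C\rangle. \tag{8}
$$

Since $K,\hat K\le e^{-c_{\min}/\epsilon}$, Lemma 1 gives

$$
0<P_{ij},\hat P_{ij}\le e^{2\bar c/\epsilon}\alpha_i\beta_j. \tag{9}
$$

Hence $|P_{ij}-\hat P_{ij}|\le e^{2\bar c/\epsilon}\alpha_i\beta_j$, and so $\|P-\hat P\|_F\le e^{2\bar c/\epsilon}\|\alpha\|\|\beta\|$. The Cauchy–Schwarz inequality in (8) proves (3). ∎

This completes the proof of the theorem. The same formulas give two complements, proved in Appendix A. The first shows that the argument loses nothing in (2).

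**Proposition 1.** *Fix $\epsilon>0$ and $0\le c_{\min}<c_{\max}$. The factor $e^{(2c_{\max}-c_{\min})/\epsilon}$ in (2) cannot be replaced by a smaller constant valid for all dimensions, weights and costs.*

The second shows that the divergence between the plans is of second order in the error on the cost.

**Proposition 2.** *In the setting of Theorem 1,*

$$
\mathrm{KL}(P^C|P^{\hat C})+\mathrm{KL}(P^{\hat C}|P^C)
\le\epsilon^{-2}e^{2\bar c/\epsilon}\sum_{ij}\alpha_i\beta_j\,(C_{ij}-\hat C_{ij})^2 .
$$

## 4 Local and non-local kernels

Theorem 1 can replace the stability theorem wherever the latter is applied in [9]. The estimation of the cost from the graph is a separate matter, which we do not revisit. We only note that the same estimates now give faster rates for the plans.

**Local kernels.** Here the cost is estimated from shortest paths, with an error of the form $\|C-\hat C\|_\infty\le\delta$. For the plans, [9, Sec. 4] deduces a bound of order $\sqrt\delta$. Proposition 2 gives order $\delta^2$, for arbitrary weights. This order also follows from [7, Prop. 3.12].

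**Non-local kernels.** Let $N=n+m$ with $n\asymp m$, and let $\rho_N\gtrsim\log N/N$. Let $w$ be a positive semi-definite kernel with values in $[w_{\min},w_{\max}]\subset[0,1]$, and put $W=[w(z_i,z_j)]_{ij}$. Building on Universal Singular Value Thresholding [2], Keriven [9, Sec. 5.1] gives, for each $r>0$, a constant $c_r$ and an estimator $\hat W$ with entries in $[w_{\min},w_{\max}]$ such that

$$
\|\hat W-W\|_F\le c_r\,N(\rho_NN)^{-1/4} \tag{10}
$$

with probability at least $1-N^{-r}$. For a $c_f$-Lipschitz map $f:[w_{\min},w_{\max}]\to[c_{\min},c_{\max}]$, define $C_{ij}=f(W_{i,n+j})$ and $\hat C_{ij}=f(\hat W_{i,n+j})$.

**Corollary 1.** *On the event (10), all weights with $\|\alpha\|_\infty\le c_\alpha/n$ and $\|\beta\|_\infty\le c_\beta/m$ satisfy*

$$
\mathrm{KL}(P^C|P^{\hat C})\le\frac{N^2}{nm}\cdot\frac{c_\alpha c_\beta\,c_f^2c_r^2\,e^{2\bar c/\epsilon}}{\epsilon^2\sqrt{\rho_NN}}.
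$$

*Proof.* Insert $\alpha_i\beta_j\le c_\alpha c_\beta/(nm)$ and $\|C-\hat C\|_F\le c_f\|W-\hat W\|_F$ into Proposition 2. ∎

The corresponding rate in [9] is $(\rho_NN)^{-1/8}$.

## 5 Conclusion and outlooks

Both stability bounds of [9] follow from the exchange relation (5), the inequality $\log x\le x-1$ and Cauchy–Schwarz. Formula (6) also explains the exponent $2c_{\max}-c_{\min}$: a rank-one matrix is the product of its two marginals divided by its total mass.

The example behind Proposition 1 has very uneven weights, so better constants may hold for balanced ones. Moreover, the one-sided estimate derived from (7) uses the bounds on $C$ but not those on $\hat C$. It would be useful to have a matching estimate in the other direction when $\hat K$ is a rescaled adjacency matrix, most of whose entries are zero.

## A Additional proofs

### A.1 Proof of Proposition 1

Let $a=e^{-c_{\min}/\epsilon}$ and $b=e^{-c_{\max}/\epsilon}$, and index rows and columns by $0,\dots,n$. Set $K_{ij}=b$ if exactly one of $i,j$ is $0$, and $K_{ij}=a$ otherwise. Let $\hat K$ agree with $K$ except that $\hat K_{00}=b$. The costs $C=-\epsilon\log K$ and $\hat C=-\epsilon\log\hat K$ have entries in $[c_{\min},c_{\max}]$.

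Put $t=n^{-1/4}$, $x=(t,\frac1n,\dots,\frac1n)$ and $Z=x^\top Kx=a+2bt+at^2$. Define $R=xx^\top/Z$ and $P_{ij}=R_{ij}K_{ij}$, and let $\alpha=\beta$ be the marginals of $P$. For every coupling $Q$, the matrix $\log\frac{R}{\alpha\otimes\beta}$ is orthogonal to $Q-P$. So (1) gives $F_C(Q)-F_C(P)=\epsilon\,\mathrm{KL}(Q|P)\ge0$, that is, $P=P^C$. By (7),

$$
\hat{\mathcal W}-\mathcal W\ge\epsilon\langle R,K-\hat K\rangle=\epsilon R_{00}\|K-\hat K\|.
$$

As $n\to\infty$, we have $R_{00}\sim t^2/a$ and $\alpha_0=t(b+at)/Z\sim tb/a$. The other $n$ weights are equal, so their squares sum to at most $1/n=t^4$. Consequently

$$
\frac{R_{00}}{\|\alpha\|\|\beta\|}\longrightarrow\frac{a}{b^2}=e^{(2c_{\max}-c_{\min})/\epsilon}.\qquad∎
$$

### A.2 Proof of Proposition 2

Let $J$ be the quantity in (8), and let $M_{ij}=e^{2\bar c/\epsilon}\alpha_i\beta_j$. For $p,q>0$, the mean value theorem gives $(p-q)\log(p/q)\ge(p-q)^2/\max(p,q)$. Together with (9), this shows that

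$$
\sum_{ij}\frac{(P_{ij}-\hat P_{ij})^2}{M_{ij}}\le J.
$$

Applying Cauchy–Schwarz with the weights $M_{ij}$ to the right-hand side of (8), we obtain

$$
J\le\epsilon^{-1}\sqrt J\,\Big(\sum_{ij}M_{ij}(C_{ij}-\hat C_{ij})^2\Big)^{1/2}.
$$

If $J=0$ there is nothing to prove. Otherwise, divide by $\sqrt J$ and square. ∎
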